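# Better Approximation and Hardness Bounds for Learning String Transformations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule such as `Hwy` → `Highway` explains why two different strings describe the same entity. Arasu, Chaudhuri and Kaushik asked for the $k$ rules that explain the most tokens in a set of matching string pairs. For unit rules, which have one token on each side, and with no rules known in advance, they gave a greedy $0.432$-approximation. We give a randomized polynomial-time $0.522$-approximation for unit rules that also allows token weights and prior unit rules. We show that no ratio above the Karp–Sipser constant $0.5440\ldots$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For rules and prior rules of arbitrary length, the same algorithm is a $0.148$-approximation.

## 1. INTRODUCTION

The addresses `12 N Main St` and `12 North Main Street` agree once we know the rules `N` → `North` and `St` → `Street`. Arasu, Chaudhuri and Kaushik [1] proposed to learn such rules from examples by solving the *top-$k$ rule learning problem*: choose $k$ rules that align as many tokens as possible.

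Their main theorem [1, Theorem 4] states that a greedy algorithm achieves the ratio $\frac12(1-e^{-2})=0.432\ldots$ for unit rules without prior rules. Their NP-hardness reduction, together with Feige's theorem [8], excludes ratios above $1-1/e=0.632\ldots$. They give no guarantee for longer rules.

We know of no later bounds stated for this problem, but work on rounding matchings sets a higher benchmark. Nuti and Vondrák [13] show that independent rounding retains a $0.509$ fraction of a fractional bipartite matching. Applied to a linear relaxation, this gives the ratio $0.509-\varepsilon$ when no string repeats a token. With repeated tokens, one rule switches on many edges at once, and their theorem does not apply.

### Overview and Contributions

Let $\lambda=1/e$ and $\theta=1-\lambda$, and let $\Omega$ solve $\Omega=e^{-\Omega}$. Define

$$\alpha=1-e^{-\lambda}-\lambda^2,\qquad \beta=2\lambda\Big(\frac{e^\theta-1}{\theta}-1\Big),$$

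$$\rho=\lambda^2+2\alpha+\tfrac12\beta^2=0.5224\ldots,\qquad \gamma=2-2\Omega-\Omega^2=0.5440\ldots.$$

We prove the following for every fixed $\varepsilon>0$. The approximation ratios hold in expectation, and our hardness bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| | From [1] | This paper |
|---|---|---|
| Ratio, unit rules | $0.432$, no prior rules | $\rho-\varepsilon$, with weights and prior unit rules |
| Ratio, arbitrary rules | none | $4/27-\varepsilon$, with weights and any prior rules |
| Hardness, unit rules | $0.632\ldots+\varepsilon$, using [8] | $\gamma+\varepsilon$, also for arbitrary rules |

For unit rules, the interval containing the best possible ratio thus shrinks from length about $0.2$ to less than $0.022$. We do not close it.

Section 3 proves the hardness result. Section 4 presents the algorithm and its analysis for unit rules, and Section 5 treats longer rules. We discuss related work and the origin of our techniques in Section 6.

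## 2. PRELIMINARIES

### 2.1 Rule Learning Problem

An *example* is a pair $\langle X,Y\rangle$ of token sequences. A *rule* $r=x\to y$ is a pair of nonempty token sequences. It is a *unit rule* if both have length one, and a *multi-rule* otherwise. Tokens have nonnegative weights, equal to one in the unweighted case, and $w(r)$ is the total weight of $x$ and $y$.

An *application* of $r$ consists of an occurrence of $x$ in $X$ and an occurrence of $y$ in $Y$, both contiguous. An *alignment* is a set of applications, no two of which share a position. The *coverage* $Cov(\mathcal R,X,Y)$ is the largest total weight of an alignment that uses only rules in $\mathcal R$.

**Top-$k$ Rule Learning Problem [1]:** The input is a list of examples, a collection $\mathcal R_p$ of prior rules, and an integer $k\ge1$. Choose $k$ rules $\mathcal R_\delta$ to maximize the sum of $Cov(\mathcal R_p\cup\mathcal R_\delta,X,Y)$ over the examples.

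We write OPT for the optimum. Coverage is monotone, so it suffices to output at most $k$ rules.

### 2.2 Known Results

FACT 1 ([8, 9]). *For every $\varepsilon>0$ there is a constant $d$ for which the following problem is NP-hard. We are given a family $\mathcal S$ of subsets of an $n$-element set $U$, each of size $n/t$, with every element in at most $d$ sets. We must distinguish two cases.*

- *YES: some $t$ sets partition $U$.*
- *NO: for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/t}+\varepsilon$ of $U$.*

The usual form has the bound $1-(1-1/t)^j+\varepsilon$ for $j\le c_0t$, where $c_0$ is any constant. Our form follows by taking $c_0$ large, since instances with bounded $t$ can be solved by enumeration.

Let $\nu(G)$ be the size of a maximum matching. For a random graph on a fixed vertex set $V$, put $m(G)=\mathbb E[2\nu(G)/|V|]$. A sequence of graphs *converges locally* to a random rooted graph if, for every radius, the ball around a uniform vertex converges in distribution to the ball around the root.

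FACT 2 ([4, Theorems 1 and 2]; see also [7, 12]). *If $G_M$ converges locally, then $m(G_M)$ converges to a number that depends only on the limit. For the Poisson$(1)$ Galton–Watson tree this number is $\gamma$.*

The cited statement concerns deterministic graphs. It extends to random ones by taking disjoint unions of many samples.

We also need a uniform version. For all $d$ and $\varepsilon$ there are a radius $D$ and $\delta>0$ with the following property. If $G$ and $G'$ have degrees at most $d$, and their radius-$D$ ball distributions are within total variation distance $\delta$, then $|m(G)-m(G')|\le\varepsilon$. Otherwise, by compactness, two sequences of counterexamples would have subsequences with a common local limit, contradicting Fact 2.

FACT 3 (Harris [11]). *Two nondecreasing functions of independent Bernoulli variables have nonnegative covariance.*

## 3. HARDNESS OF RULE LEARNING

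THEOREM 1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for top-$k$ rule learning has expected ratio $\gamma+\eta$ for a constant $\eta>0$. This holds both for unit rules and for arbitrary rules, even with unit weights, $\mathcal R_p=\emptyset$, and no token repeated within a string.*

We will turn a set system into examples in which each token sees the sets containing one element. In the NO case, a token is then no more useful than a vertex of a sparse random graph. We first show that this local comparison bounds the whole matching.

Let $\Xi$ be a set of $k$ *types*. A *star* is a random multiset of types in which every type has expected multiplicity $1/k$. In the *Poisson star* $\mathcal P$, the multiplicities are independent Poisson variables.

For stars $\mathcal A$ and $\mathcal B$, the graph $G_M(\mathcal A,\mathcal B)$ has $M$ vertices on each side. Left and right vertices receive typed half-edges from independent copies of $\mathcal A$ and $\mathcal B$, respectively. For each type, we pair as many left and right half-edges as possible, uniformly at random.

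LEMMA 1. *Suppose that the stars $\mathcal A$ and $\mathcal B$ never repeat a type, and that each satisfies*

$$\mathbb E\Big[1-\prod_{\xi\in\text{star}}(1-h(\xi))\Big]\le 1-\exp\Big(-\frac1k\sum_{\xi\in\Xi}h(\xi)\Big)+\varepsilon \tag{1}$$

*for all $h:\Xi\to[0,1]$. Then $\limsup_{M\to\infty} m(G_M(\mathcal A,\mathcal B))\le\gamma+2\varepsilon$.*

Proof: We show that replacing $\mathcal A$ by $\mathcal P$ lowers $m$ by at most $\varepsilon+o(1)$.

First use only $M-\lceil M^{2/3}\rceil$ left vertices. This changes $\mathbb E\nu$ by $o(M)$, because uniform pairings before and after adding one half-edge can be coupled to differ in at most two edges.

Now replace the left stars one at a time. In a given step, Chernoff bounds give two properties except with probability $o(1/M)$. After the other left vertices are paired, every type has at least $\sqrt M$ free right half-edges. Also, the current star has size at most $M^{1/5}$. The exceptional event contributes $o(1)$ to $\mathbb E\nu$.

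Condition on the graph without the current vertex. Let $h(\xi)$ be the fraction of free right half-edges of type $\xi$ whose vertex is missed by some maximum matching. Adding the current vertex increases $\nu$, by one, exactly when it is joined to such a vertex.

For $\mathcal A$, the probability of this event is the left side of (1). For $\mathcal P$, it is $1-\exp(-\sum_\xi h(\xi)/k)+o(1)$, since sampling half-edges with and without replacement differs by $o(1)$. Each step therefore lowers $\mathbb E\nu$ by at most $\varepsilon+o(1)$, uniformly over the steps.

The same argument then replaces $\mathcal B$ by $\mathcal P$. Finally, $G_M(\mathcal P,\mathcal P)$ converges locally to the Poisson$(1)$ Galton–Watson tree, and Fact 2 applies. □

Proof of Theorem 1: Take $\varepsilon$ much smaller than $\eta$, an instance from Fact 1 with $|\mathcal S|\ge t$, and $D,\delta$ from Section 2.2. Let $N$ be a sufficiently large constant, depending on $d,D,\delta,\varepsilon$, and put $L=nN$. Choose a polynomially bounded prime $q>\max(|\mathcal S|,2L^2t/\varepsilon)$. Identify the sets in $\mathcal S$ with distinct elements of $\mathbb F_q$.

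*Tokens.* Let $T$ consist of all pairs $(a,P)$, where the *name* $a$ lies in $\mathbb F_q$ and $P$ is a polynomial over $\mathbb F_q$ of degree less than $d$. Thus $|T|=q^{d+1}\ge q^2$. Each side uses its own copy of $T$ as its alphabet.

The *color* of the unit rule $(a,P)\to(b,Q)$ is $P(b)+Q(a)$. Every token belongs to exactly $|T|/q$ unit rules of each color. Set $k=t|T|^2/q$.

*A random example.* Build a bipartite *skeleton* with a copy of $U\times[N]$ on each side. For every $S\in\mathcal S$, add an independent uniform perfect matching, colored $S$, between the two copies of $S\times[N]$. Delete every edge that is parallel to another. In expectation at most $Ld^2/N\le\varepsilon L$ edges are deleted.

Independently on each side, give the vertices uniformly random distinct names. Choose their polynomials uniformly, subject to the rule on each edge having the color of that edge. The strings $X$ and $Y$ list the left and right tokens in a fixed order. No token repeats.

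The values of a uniform polynomial at up to $d$ distinct names are independent and uniform, and each edge constrains only its own two values. Hence:

(∗) Given the skeleton and the names, the polynomials on any vertex set are uniform subject to the constraints of the edges inside that set.

*Stray applications.* Call an application *stray* unless it is a unit rule applied to a skeleton edge. By (∗), a nonadjacent left-right pair carries two prescribed tokens with probability $|T|^{-2}$.

An application of a multi-rule at given starting positions prescribes at least three tokens, not all on one side. Three such vertices span at most two edges. They therefore carry the prescribed tokens with probability at most $2q^2|T|^{-3}\le2|T|^{-2}$, where the factor 2 accounts for the names being distinct.

Consequently, any fixed set of $k$ rules has a stray application with probability at most $2kL^2/|T|^2\le\varepsilon$.

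*YES instances.* Take the $k$ unit rules whose colors are the sets of the partition. Before deletions, the edges with these colors form a perfect matching. The expected fraction of tokens covered is at least $1-\varepsilon$.

*NO instances.* Fix any $k$ rules. Let $\Xi$ consist of the unit rules among them with colors in $\mathcal S$, enlarged arbitrarily to $k$ such rules. Let $H$ be the spanning subgraph of the skeleton formed by edges whose rule lies in $\Xi$. The expected fraction covered is at most $m(H)+\varepsilon$.

Define a star $\mathcal A$ as follows. Choose a uniform element of $U$ and a uniform left token $x$. For each set $S$ containing the element, independently choose a uniform rule $x\to y$ of color $S$. Retain the chosen rules that lie in $\Xi$. Each member of $\Xi$ appears with probability $q/(t|T|^2)=1/k$. Define $\mathcal B$ symmetrically.

To verify (1), extend $h$ by zero outside $\Xi$. Let $h_x(S)$ be its average over the rules of color $S$ at $x$. Given $x$, the left side of (1) is the expected fraction of $U$ covered when each $S$ is selected independently with probability $h_x(S)$. By the NO condition and Jensen's inequality, this is at most

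$$1-\exp\Big(-\frac1t\sum_Sh_x(S)\Big)+\varepsilon.$$

Since $\mathbb E_x\sum_Sh_x(S)=(t/k)\sum_\xi h(\xi)$, a second use of Jensen's inequality gives (1).

The local limit of $G_M(\mathcal A,\mathcal B)$ is the following tree. The root takes a uniform side and a star of that side. A vertex reached through type $\xi$ takes an independent star of its side, conditioned to contain $\xi$.

We compare $H$ with this tree by exploring the skeleton to radius $D+1$. Up to total variation error $O_{d,D}(1/N)$, the following hold:

- the explored graph is a tree;
- each edge of color $S$ leads to an independent uniform element of $S$;
- the names are independent and uniform.

By (∗), and with the same error, the root token is uniform, and each child's token is uniform among those giving the right color with its parent. Restricted to $\Xi$, this is exactly the tree above.

For large $N$ and $M$, the ball distributions of $H$ and $G_M(\mathcal A,\mathcal B)$ are therefore within $\delta$. Lemma 1 gives $m(H)\le\gamma+3\varepsilon$. The graph $G_M$ is used only in the analysis, so $M$ need not be polynomial.

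*The instance.* There are $2^{\mathrm{poly}(n)}$ sets of at most $k$ rules with sides of length at most $L$. Draw polynomially many independent examples. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every such set covers a fraction within $\varepsilon$ of its expectation.

The optimal fraction is then at least $1-2\varepsilon$ in the YES case and at most $\gamma+5\varepsilon$ in the NO case. In both cases, discarding the multi-rules of a solution loses at most $3\varepsilon$. Run the supposed algorithm $O(1/\eta)$ times and evaluate the unit rules of each output by bipartite matching. This distinguishes the two cases with probability at least $2/3$. □

## 4. RULE LEARNING ALGORITHM

Figure 1 shows the algorithm. It considers only the polynomially many permitted or prior rules that apply to some example.

> INPUT: examples, prior rules $\mathcal R_p$, budget $k$, accuracy $\varepsilon$
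>
> 1. If $k>4/\varepsilon^2$, solve the linear program below.
> 2. Otherwise, solve it for every feasible 0/1 vector $z$ and keep the best solution.
> 3. Put each rule $r$ into $Z$ independently with probability $z_r$.
> 4. Output $Z\setminus\mathcal R_p$, or a uniform $k$-subset of it if it has more than $k$ rules.

Figure 1: Rounding algorithm

*The linear program (Steps 1–2):* Each rule has a variable $z_r\in[0,1]$, fixed to 1 for prior rules. For each example $i$ and rule $r=x\to y$, there is a nonnegative variable for each occurrence of $x$ in $X_i$ and for each occurrence of $y$ in $Y_i$. The two groups must have the same sum, denoted $f_{ir}$. For a position $p$ in either string, let $\ell_{ir}(p)$ be the sum of these variables over the occurrences containing $p$. We maximize $\sum_{i,r}w(r)f_{ir}$ subject to

$$\ell_{ir}(p)\le z_r,\qquad \sum_r\ell_{ir}(p)\le1,\qquad \sum_{r\notin\mathcal R_p}z_r\le k.$$

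An optimal rule set and its alignments give a feasible solution. Hence the value found in Steps 1–2 is at least OPT.

*Rounding (Steps 3–4):* We analyze one example at a time. We drop the index $i$ and ignore rules with $f_r=0$.

DEFINITION 1. *A $\kappa$-certificate is a family of random numbers $g_r\ge0$, depending on $Z$ and on auxiliary coins, such that:*

*(a) $Cov(Z',X,Y)\ge\sum_{r\in Z'}w(r)g_r$ for every $Z'\subseteq Z$;*

*(b) $\mathbb E[g_r\mid Z]\le\mathbf 1[r\in Z]\,f_r/z_r$;*

*(c) $\mathbb E g_r\ge\kappa f_r$.* □

LEMMA 2. *If every example has a $\kappa$-certificate, the expected coverage of the output together with $\mathcal R_p$ is at least $(\kappa-\varepsilon)\mathrm{OPT}$.*

Proof: After Step 2 no rule is discarded, so assume $k>4/\varepsilon^2$. Let $K=|Z\setminus\mathcal R_p|$. Given that a non-prior rule $r$ lies in $Z$, the variable $K-1$ has mean and variance at most $k$. By (b), the expected value of $g_r$ lost in Step 4 is at most

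$$\frac{f_r}{k}\,\mathbb E[(K-k)_+\mid r\in Z]\le f_r\frac{1+\sqrt k}{k}\le\varepsilon f_r.$$

Now apply (a) and (c), and sum over the examples. □

### Analysis of the Rounding Algorithm

THEOREM 2. *Suppose that all candidate and prior rules are unit rules. Strings may repeat tokens, and tokens may have arbitrary nonnegative weights. For every fixed $\varepsilon>0$, the algorithm runs in polynomial time and has expected coverage at least $(\rho-\varepsilon)\mathrm{OPT}$, where $\rho>0.5224$.*

EXAMPLE 1. *Let $X$ be* `Intl Conf Intl Trade` *and let $Y$ be* `International Conference International Trade`*. The single coin for* `Intl` → `International` *controls four edges between positions. Our analysis therefore uses one vertex for each distinct token, with its multiplicity as a capacity.* □

The certificate is built from an experiment performed at each vertex. The experiment has finitely many *ports*, with parameters $x_i>0$ that sum to one. The ports behave independently.

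Port $i$ is *present* with probability $x_i$ and has a *mark* $M_i$, which is 0 if the port is absent. The probabilities of being present with mark 0, 1 and 2 are, respectively,

$$x_i-1+e^{-x_i},\qquad x_ie^{-x_i},\qquad 1-(1+x_i)e^{-x_i}.$$

Independently of its mark, a present port is *hot* with probability $\lambda$ and *cold* otherwise. The vertex then acts as follows.

1. If $\sum_iM_i=1$, it *offers* to the port with mark 1.
2. Otherwise, if some port is hot, it *accepts* at most one hot port.
3. Otherwise, it *picks* two present ports uniformly at random, or all of them if there are fewer than two.

LEMMA 3. *There is a randomized acceptance policy such that, for every port $i$,*

$$\Pr[\text{offer to }i\mid i\text{ present}]=\lambda,\quad \Pr[\text{accept }i\mid i\text{ hot}]\ge\alpha/\lambda,\quad \Pr[\text{pick }i\mid i\text{ cold}]\ge\beta.$$

Proof: Since $\Pr[M_j=0]=e^{-x_j}$, an offer to $i$ has probability $\lambda x_i$. This proves the first claim.

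Given $M_j=0$, port $j$ is present with probability $\phi(x_j)$, where

$$\phi(x)=1-(1-x)e^x=\sum_{n\ge2}\frac{(n-1)x^n}{n!}.$$

As $\phi(1)=1$, we have $\phi(x)\le x^2(1+x)/2\le x$ on $[0,1]$.

*An auxiliary inequality.* For a set $A$ of ports, put $s=\sum_Ax_j$ and

$$J(y)=1-\prod_A(1-\phi(yx_j))=1-e^{ys}\prod_A(1-yx_j).$$

We claim that

$$\frac{y^2}{2}\sum_Ax_j^2\le J(y)\le y^2J(1)\qquad(0\le y\le1). \tag{2}$$

For $y<1$, let $B(y)=\sum_Ax_j^2/(1-yx_j)$. Then $J'=y(1-J)B$. By the Cauchy–Schwarz inequality, $B^2\le sB'\le B'$. Hence

$$((1-J)B)'=(1-J)(B'-yB^2)\ge0.$$

It follows that $J(y)/y^2=\int_0^1\tau\,[(1-J)B](\tau y)\,d\tau$ is nondecreasing, with limit $B(0)/2$ at zero. This proves (2).

*Acceptance.* Let each outcome without an offer distribute its probability among its hot ports, and let port $i$ demand $\alpha x_i$. By the max-flow min-cut theorem, all demands can be met if, for every set $A$,

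$$\Pr[\text{no offer, and some port of }A\text{ is hot}]\ge\alpha s. \tag{3}$$

By (2), some port of $A$ is hot with probability

$$1-e^{-\lambda s}+e^{-\lambda s}J(\lambda)\ \ge\ 1-e^{-\lambda s}+\frac{\lambda^2e^{-\lambda s}}2\sum_Ax_j^2.$$

Suppose that there is also an offer. Either it goes to a hot port of $A$, or it goes elsewhere and some hot $j\in A$ has mark 0. The probability of this is at most

$$\lambda^2s+\lambda^2\sum_A\phi(x_j)(1-\lambda s-\theta x_j).$$

For $x\le s$ we have $0\le(1+x)(1-\lambda s-\theta x)\le1-\lambda s+\lambda x(1-s)$. Therefore

$$\phi(x)(1-\lambda s-\theta x)\le\tfrac12x^2e^{-\lambda s}+\tfrac12\lambda x(1-s).$$

Subtracting, we find that the left side of (3) is at least

$$1-e^{-\lambda s}-\lambda^2s-\tfrac12\lambda^3s(1-s).$$

This function has second derivative $\lambda^3-\lambda^2e^{-\lambda s}\le0$ on $[0,1]$. It equals 0 at $s=0$ and $\alpha$ at $s=1$, so (3) holds.

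*Picking.* Condition on port $i$ being present and cold, and write $x=x_i$. Let $A$ consist of all other ports, so that $s=1-x$. Let $N$ be the number of present ports in $A$, and let $M'$ be the sum of their marks. The probability of picking $i$ is $\mathbb E[\psi(N);\text{ no offer}]$, where

$$\psi(0)=1,\qquad \psi(n)=\frac{2\theta^n}{n+1}=2\int_0^1(\theta\tau)^n\,d\tau\quad(n\ge1).$$

Let $y\in[0,1]$. The function $\prod_A(1-y\phi(x_j))$ is convex in $y$, so it is at most $1-yJ(1)$. Together with (2), this gives

$$\begin{aligned}\mathbb E[(1-y)^N;M'\ge1]&=\prod_A(1-yx_j)-e^{-s}\prod_A(1-y\phi(x_j))\\&\ge e^{-ys}-e^{-s}+yJ(1)e^{-s}\big(1-ye^{(1-y)s}\big)\\&\ge e^{-s}\big(e^{(1-y)s}-1\big).\end{aligned}$$

The last step uses $ye^{1-y}\le1$. Since $M'\ge1$ implies $N\ge1$, we may put $1-y=\theta\tau$ and integrate to obtain

$$\mathbb E[\psi(N);M'\ge1]\ge e^{-s}\Psi(s),\qquad \Psi(s)=\sum_{n\ge1}\psi(n)\frac{s^n}{n!}.$$

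Next, $\psi(n)\ge1-\lambda n$ for all $n$. Equality holds for $n\le1$, the case $n=2$ reads $0.266\ldots\ge0.264\ldots$, and the right side is negative for $n\ge3$. Since $\mathbb E[N\mid M'=0]\le1$, we get

$$\mathbb E[\psi(N);M'=0]\ge\theta e^{-s}.$$

There is no offer if $M_i\ge1$ and $M'\ge1$, or if $M_i\ne1$ and $M'=0$. Under our conditioning, $\Pr[M_i\ge1]=(1-e^{-x})/x$ and $\Pr[M_i\ne1]=1-e^{-x}$. The probability of picking $i$ is therefore at least

$$\lambda\,\frac{e^x-1}{x}\,\big(\Psi(1-x)+\theta x\big).$$

We have $\Psi(1)=\beta/\lambda=0.7893\ldots$ and

$$\Psi'(1)=2\Big(e^\theta-\frac{e^\theta-1}\theta\Big)=0.9738\ldots<\theta+0.35.$$

Also $\Psi''\ge\psi(2)>0.26$ on $[0,1]$. By Taylor's theorem, the probability is at least

$$\lambda\Big(1+\frac x2\Big)\big(\Psi(1)-0.35x+0.13x^2\big)\ge\beta+\lambda x\,(0.044-0.045x+0.065x^2)\ge\beta.$$

The last quadratic is positive because its discriminant is negative. □

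Proof of Theorem 2: By Lemma 2, it suffices to construct a $\rho$-certificate.

Form a simple bipartite graph whose vertices are the distinct tokens of $X$ and of $Y$, and whose edges are the rules. Let $n_u$ be the multiplicity of token $u$ in its string. For an edge $r=uv$, put $c_r=\min(n_u,n_v)$. The constraints of the linear program give

$$f_r\le c_rz_r,\qquad \sum_{r\ni u}f_r\le n_u.$$

Obtain $\omega\subseteq Z$ by retaining each $r\in Z$ with probability $f_r/(c_rz_r)$. Edges then lie in $\omega$ independently, with probabilities $f_r/c_r$.

*The experiments.* Give vertex $u$ one port for each incident edge $r$, with parameter $f_r/n_u$. Add a dummy port if needed to make the sum one. Fix the acceptance policy that Lemma 3 provides for these parameters.

Given $\omega$, modify the experiment as follows. Port $r$ is present with probability $\mathbf 1[r\in\omega]\,c_r/n_u$. The distribution of its mark given presence is unchanged, and so is the dummy port.

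Let $o_{u,r}$ be the probability that $u$ offers to $r$ when $r$ is forced to be present. Offers ignore hotness, so $o_{u,r}$ depends only on which other edges at $u$ lie in $\omega$. It is nonincreasing in those edges.

Now let a present port $r=uv$ at $u$ be hot with probability $o_{v,r}$, independently of the other ports. Let $a_{u,r}$ be the probability that $u$ accepts $r$ when $r$ is forced to be present and hot. Let $b_{u,r}$ be the probability that $u$ picks $r$ when $r$ is forced to be present and cold. These are all functions of $\omega$. Suppressing the index $r=uv$, define

$$g_r=c_r\,\mathbf 1[r\in\omega]\,\Big(o_uo_v+o_ua_v+o_va_u+\tfrac12b_ub_v\Big). \tag{4}$$

*Feasibility.* A vertex that offers neither accepts nor picks, so $a_v,b_v\le1-o_v$. For every $\omega$ and $u$, it follows that

$$\sum_{r\ni u}\frac{g_r}{n_u}\le\sum_{r=uv\in\omega}\frac{c_r}{n_u}\Big(o_u+o_va_u+\tfrac12(1-o_v)b_u\Big).$$

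Each summand on the right is the probability that $u$ offers to $r$, plus the probability that it accepts $r$, plus half the probability that it picks $r$. An outcome has one offer, or at most one acceptance, or at most two picks. Hence the sum is at most one.

Thus $g$ is a fractional flow that respects the capacities $n_u$, and so is its restriction to any $Z'\subseteq Z$. The polytope of such flows in a bipartite graph is integral, and an integral flow yields an alignment. This proves (a). Feasibility also gives $g_r\le c_r\mathbf 1[r\in\omega]$, which proves (b).

*Expectation.* Fix $r=uv$. The bracket in (4) does not depend on whether $r\in\omega$.

The hotness of a port $uv'$ at $u$ depends only on the other edges at $v'$. For distinct $v'$, these edge sets are disjoint from each other and from the edges at $u$, because the graph is bipartite. After averaging over $\omega$, the ports at $u$ are therefore independent. They are present with their original probabilities, and hot with probability $\lambda$ by the first claim of Lemma 3. The lemma now gives

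$$\mathbb Eo_u=\lambda,\qquad \mathbb Ea_u\ge\alpha/\lambda,\qquad \mathbb Eb_u\ge\beta,$$

and the same bounds hold at $v$.

None of $o_u,a_u,b_u$ depends on an edge at $v$, whereas $o_v$ depends only on such edges. By this and symmetry, the first three terms of the bracket have total expectation at least $\lambda^2+2\alpha$.

For the last term, condition on all edges at $u$ or $v$. Adding any remaining edge can only lower the hotness probabilities. Picking requires every present port to be cold, so $b_u$ and $b_v$ are both nondecreasing in the remaining edges. By Fact 3, their conditional covariance is nonnegative.

Their conditional means depend on the other edges at $u$ and at $v$, respectively, and are therefore independent. Hence $\mathbb E[b_ub_v]\ge\beta^2$. We conclude that $\mathbb Eg_r\ge\rho f_r$, which is (c). □

## 5. EXTENSION TO MULTI-RULES

With multi-rules, even evaluating coverage is NP-hard [1, Theorem 2]. The algorithm of Figure 1 never evaluates it, and it retains a constant ratio.

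THEOREM 3. *Allow candidate and prior rules of arbitrary length, and arbitrary nonnegative token weights. For every fixed $\varepsilon>0$, the algorithm runs in polynomial time and has expected coverage at least $(4/27-\varepsilon)\mathrm{OPT}$.*

Proof: We construct a $4/27$-certificate. First, each rule $r=x\to y$ proposes some applications, independently of $Z$ and of the other rules.

Divide the variables of the occurrences of $x$ by $z_r$. Lay them out, in string order, as consecutive half-open intervals covering $[0,f_r/z_r)$. Do the same for $y$. Draw $\tau$ uniformly from $[0,1)$, and select the occurrences whose intervals meet $\tau+\mathbb Z$.

The occurrences containing a position $p$ are consecutive, and their intervals have total length $\ell_r(p)/z_r\le1$. Hence the selected occurrences are disjoint, and they cover $p$ with probability $\ell_r(p)/z_r$. Both strings have the same number of selected occurrences, with mean $f_r/z_r$. Pair them to form the proposals of $r$.

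Next, *activate* each $r\in Z$ independently with probability $(1-(2/3)^{z_r})/z_r$. By concavity, $r$ is active with probability at least $z_r/3$.

A proposal of an active rule *survives* if neither of its starting positions $p,p'$ is covered by a proposal of another active rule. Of two overlapping substrings, one contains the start of the other. The survivors therefore form an alignment. Let $g_r$ count the survivors of $r$. Properties (a) and (b) follow.

For another rule $r'$, put $h=\min\{1,(\ell_{r'}(p)+\ell_{r'}(p'))/z_{r'}\}$. The probability that $r'$ does not block the proposal is at least

$$1-h+h(2/3)^{z_{r'}}\ge(2/3)^{hz_{r'}}\ge(2/3)^{\ell_{r'}(p)+\ell_{r'}(p')}.$$

By independence and the load constraints, the proposal survives with probability at least $4/9$. Hence $\mathbb Eg_r\ge\frac{z_r}3\cdot\frac{f_r}{z_r}\cdot\frac49=\frac4{27}f_r$. □

## 6. RELATED WORK

The problem and the greedy bound are due to Arasu, Chaudhuri and Kaushik [1]. On short strings their algorithm runs in linear time. Ours is slower, since it solves a linear program and enumerates rule sets when $k$ is small.

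Our analysis follows the contention resolution framework of Chekuri, Vondrák and Zenklusen [6]. Certifying a rounding by a fractional matching is the approach of Bruggmann and Zenklusen [5], who obtain $0.476$ for bipartite matchings.

The closest work is that of Nuti and Vondrák [13], which concerns unit capacities. From it we take the Poisson-like thinning of edges, the priority given to degree-one vertices, and the use of a correlation inequality. The priority rule goes back to Karp and Sipser [12]. The quantity $\lambda^2+2\alpha=0.480\ldots$ is the guarantee of the simpler scheme in [13]. Our additions are the picking stage with the bounds of Lemma 3, and the flow (4), which accommodates repeated tokens.

The hardness proof rests on Feige's covering instances [8, 9] and on the locality of the matching number [4, 7]. The replacement argument in Lemma 1 is in the spirit of the interpolation method for sparse random graphs [3, 14].

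Section 5 combines systematic sampling with the standard device of testing interval conflicts at endpoints; see [2, 10].

## 7. CONCLUSION

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio for learning $k$ unit rules lies between $0.5224$ and $0.5441$. The unrestricted problem has a constant-factor approximation and obeys the same upper bound.

We have not determined either threshold exactly. For unit rules, $\gamma$ is the natural candidate, since independent rounding approaches it when capacities are one and all fractional values tend to zero [13]. It would also be useful to obtain the ratio of Theorem 2 in a running time close to that of the greedy algorithm.

## 8. REFERENCES

[1] A. Arasu, S. Chaudhuri, and R. Kaushik. Learning string transformations from examples. In *Proc. of VLDB*, 2009.

[2] R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira. Scheduling split intervals. *SIAM J. Comput.*, 36(1), 2006.

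[3] M. Bayati, D. Gamarnik, and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*, 41(6), 2013.

[4] C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields*, 157, 2013. arXiv:1102.0712.

[5] S. Bruggmann and R. Zenklusen. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Math. Program.*, 191, 2022.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 43(6), 2014.

[7] G. Elek and G. Lippner. Borel oracles. An analytical approach to constant-time algorithms. *Proc. Amer. Math. Soc.*, 138, 2010.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

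[10] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proc. of FOCS*, 2011.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[12] R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *Proc. of FOCS*, 1981.

[13] P. Nuti and J. Vondrák. Towards an optimal contention resolution scheme for matchings. In *Proc. of IPCO*, 2023.

[14] J. Salez. The interpolation method for random graphs with prescribed degrees. *Combin. Probab. Comput.*, 25(3), 2016.
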